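# A LOWER BOUND FOR CUTTING METHODS WHOSE GROUP PROBLEMS RETAIN ALMOST ALL CONSTRAINTS OF THE INTEGER PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fred Glover proposed in 1966 to strengthen Gomory's group problem with some of the constraints that it ordinarily discards, and to use the strengthened problem as a source of cuts. We show that even restoring almost all of the constraints can leave exponentially many cuts to be made.

We construct an explicit infeasible system with $n$ 0-1 variables, disjoint multiple-choice constraints, and $m=\Theta(n^{16/9})$ inequalities of four terms each. A cut may be any inequality implied, at 0-1 points, by the multiple-choice constraints and any $(1-\varepsilon)m$ of the inequalities and earlier cuts. For every $0<\varepsilon<1$, proving infeasibility takes at least $\frac14\exp(\varepsilon n^{1/64})$ cuts. The bound is thus exponential in a power of $n$ even when the fraction omitted is only $n^{-1/128}$.

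For nonexplicit systems with general coefficients, we obtain the bound $\exp(\Omega(\varepsilon n/\log n))$ on the number of cuts needed to derive a valid inequality. In the other direction, every infeasible system of clauses, including our explicit one, is refuted by polynomially many cuts when $\varepsilon=O(1/n)$.

## 1. Introduction

Consider the integer program

(1) Minimize $cx$ subject to $Ax\le b$, $x$ integer,

in $n$ variables, where $A$ and $b$ are integer and any bounds on the variables are among the inequalities. A basis of the linear program selects $n$ independent inequalities $Bx\le b_B$, those whose slacks are nonbasic. Keeping only these gives

(2) Minimize $cx$ subject to $Bx\le b_B$, $x$ integer.

Written in the nonbasic slacks, (2) is Gomory's problem over a finite additive group [7].

Glover [6] designed an algorithm for (2) that can also enforce further restrictions of (1), such as upper bounds and multiple-choice conditions. In his Section 9 he turns it into a cutting method. A linear form is minimized over the restricted group problem, the resulting bound is adjoined to (1), and the process is repeated from a new basis.

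If all restrictions are enforced, one subproblem solves (1). It is natural to hope that enforcing most of them, say 99 percent, would at least keep the number of subproblems small. We show that this fails, however the subproblems are chosen and solved.

## 2. Cuts Obtained From Subproblems of (1)

We work with 0-1 variables. Let $\Omega\subseteq\{0,1\}^n$ be the set defined by certain standing constraints, which every subproblem may use without charge. The other $m$ inequalities are called *rows*.

A *derivation with fan-in $k$* consists of a set $Z\subseteq\Omega$ of *rejected points* and a sequence of linear inequalities called *cuts*. It must satisfy two conditions.

1. Each cut has at most $k$ *premises*, chosen among the rows and the earlier cuts.
2. Each cut holds at every point of $\Omega\setminus Z$ that satisfies its premises.

The *size* is the number of cuts plus $|Z|$. A *refutation* is a derivation whose last cut fails everywhere on $\Omega$. Neither the coefficients nor the work of finding a cut is limited. The set $Z$ accounts for a further device of [6], in which solutions of a subproblem are listed and tested individually against all of (1).

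Pudlák [14] proved an exponential lower bound for Chvátal–Gomory cuts, and Dash [1] extended it to split cuts. Derivations as above, without rejected points, are known as semantic cutting planes. Filmus, Hrubeš and Lauria [3] carried Pudlák's bound over to them by way of monotone real circuits. Jukna's criterion for such circuits [12] tolerates a fan-in that is a small power of the number of inputs, and the fan-in reduction of Hrubeš and Pudlák [10] has a cost exponential in $k$. We know of no published bound superpolynomial in $m$ that lets $k$ be a constant fraction of $m$, with $k\ge n$ so that (2) is covered.

Our bounds let $k/m$ tend to 1. The earlier arguments replace each premise by a collection of rows, and lose a factor equal to the size of that collection. For our explicit example we cannot afford even a factor of two. The main step, Proposition 2, charges each premise to a single row.

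Several ingredients are borrowed. The example is a variant of the clique–coloring system of [14]. Deleting a few assignments for each cut is the bottleneck method of Haken and Cook [8]; see also [12, 16]. Finding structured product sets inside the set violating a cut is due to Garg, Göös, Kamath and Sokolov [5]. The use of spread families with random sets follows Rossman [15] and Lovett et al. [13].

## 3. The Example

Let $p$ be a prime. In the plane $\mathbb F_p^2$ take the $p^2$ nonvertical lines and one vertical line, $N=p^2+1$ lines in all. To each line attach a *block* of $M=p^6$ *nodes*, and write $\Lambda(u)$ for the line of node $u$.

There are 0-1 variables $y_u$ and $x_{uh}$, for each node $u$ and each point $h\in\Lambda(u)$. The standing constraints are

$$\sum_{h\in\Lambda(u)}x_{uh}=1\ \text{ for each node }u,\qquad \sum_{u\in V}y_u=1\ \text{ for each block }V.\tag{3}$$

A *link* is a pair $e=\{u,v\}$ of nodes from different blocks whose lines meet. They meet in a single point $h=h(e)$. Each link has one row:

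$$y_u+y_v+x_{uh}+x_{vh}\le3.\tag{4}$$

Thus $n=NM(p+1)\sim p^9$ and $m=\frac12(p^4-p^3+2p^2)M^2\sim\frac12p^{16}$.

We write $\Omega=X\times Y$. A member $x$ of $X$ is a *placement*, which puts each node $u$ at a point $x(u)$ of its line. A member $y$ of $Y$ is a *selection*, a set with one node from each block.

A subset of a selection *collides* under $x$ if two of its nodes are put at the same point. The row of $e$ fails exactly when $e\subseteq y$ and $e$ collides. Every selection has $p^2+1$ nodes and there are only $p^2$ points, so the system is infeasible.

Call an inequality *separable* if it has the form $\alpha(x)+\beta(y)\le0$, with arbitrary real functions $\alpha$ and $\beta$. Every linear inequality is separable.

**Proposition 1.** For all sufficiently large primes $p$ and all $0<\varepsilon<1$, every refutation of (3)–(4) with fan-in at most $(1-\varepsilon)m$ has size at least
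$$\tfrac14\exp(\varepsilon n^{1/64}).$$
This remains true if all separable inequalities are admitted as cuts.

## 4. Justification of the Bound: Propositions and Proofs

Put
$$\ell=\lfloor p^{1/7}\rfloor,\qquad \lambda=1+\varepsilon/20,\qquad r=\lceil13\ell\log_2p\rceil,\qquad \kappa=r\ell.$$
For large $p$ we have $n^{1/64}\le\ell/21$. If $\varepsilon<1/\ell$ the claimed bound is less than 1, so we assume $\varepsilon\ge1/\ell$. All estimates below are for large $p$ and are uniform in $\varepsilon$. Note that

$$\kappa^3=o(p),\qquad \kappa^2\ell=o(\varepsilon p).\tag{5}$$

The *density* of a subset of $X$ or $Y$ is its proportion of the whole set. We need two further definitions.

*Spread sets.* A nonempty set $Y'\subseteq Y$ is *spread about* $W$ if all its members contain $W$, and every set $S$ of nodes disjoint from $W$ lies in at most a fraction $(\lambda/M)^{|S|}$ of them.

*Local inequalities.* An inequality is *local* on $X'\times Y'$ if each $y\in Y'$ has a subset $U(y)$ of at most $\ell$ nodes with the following property: whenever $x\in X'$ and $(x,y)$ violates the inequality, $U(y)$ collides under $x$.

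Every row is local on $X\times Y$, and locality is preserved when $X'$ or $Y'$ shrinks.

**Proposition 2.** Let $Y'$ be spread about $W$, where $|W|\le\ell$. Let $X'$ have density at least $p^{-10\ell}$, and suppose that $W$ collides under no member of $X'$. If $k\le(1-\varepsilon)m$ separable inequalities are local on $X'\times Y'$, then some point of $X'\times Y'$ satisfies all of them.

Three elementary facts prepare for the proof.

**Remark 1.** Let $F$ have density at least $\delta>0$ in a product of sets of size $a$, and let $\gamma>1$. One can fix at most $\ln(1/\delta)/\ln\gamma$ coordinates so that the members of $F$ with the fixed values form a nonempty set in which every assignment to $j$ other coordinates has frequency at most $(\gamma/a)^j$.

*Proof.* For a partial assignment $\rho$, let $F_\rho$ be the set of members extending it. Choose $\rho$ to maximize $|F_\rho|(a/\gamma)^{|\rho|}$. Comparison with extensions of $\rho$ gives the frequency bound. Comparison with the empty assignment gives $\delta\le\gamma^{-|\rho|}$. ∎

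**Remark 2.** Delete any $j+1$ of the $N$ lines and any $j$ points, where $j\le\ell+1$. The remaining lines can be matched to the remaining points so that each line contains its partner.

*Proof.* Otherwise Hall's theorem gives nonempty sets $A$ of lines and $B$ of points, with no incidence between them and $|A|+|B|=p^2-j+1$. Let $a=\min(|A|,|B|)\le(p^2+1)/2$.

By the Cauchy–Schwarz inequality (Corrádi's lemma), $a$ sets of size $p$ that pairwise share at most one element have a union of size at least
$$\frac{ap^2}{p+a-1}=a+\frac{a(p^2-p+1-a)}{p+a-1}\ge a+\frac{(p-1)^2}{2p}\ge a+\frac p2-1.$$
If $a=|A|$, apply this to the lines of $A$; their union misses $B$. If $a=|B|$, apply it to the sets of nonvertical lines through the points of $B$; their union misses $A$. Either way $|A|+|B|\le p^2+2-p/2$. Hence $j\ge p/2-1$, a contradiction. ∎

**Remark 3.** Let $\mathcal F$ be a nonempty family of sets of a common size $b$, where $1\le b\le N$. Suppose that each nonempty set $S$ lies in at most a fraction $3(2/M)^{|S|}$ of them. Let $R$ contain each element independently with probability $1/p$. Then $R$ contains no member of $\mathcal F$ with probability at most $\exp(-p^3/14)$.

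*Proof.* Janson's inequality [11, Theorem 2.14] bounds this probability by $\exp(-\mu^2/2\Delta)$. Here $\mu=|\mathcal F|p^{-b}$, and $\Delta$ is the sum of $p^{-|A\cup A'|}$ over ordered pairs of intersecting members, including $A=A'$. Grouping the pairs by $A$ and $A\cap A'$ gives
$$\frac{\Delta}{\mu^2}\le3\sum_{j\ge1}\binom bj\Big(\frac{2p}{M}\Big)^j\le3\big(\exp(2pN/M)-1\big)\le\frac7{p^3}.\qquad∎$$

**Proof of Proposition 2.** Write the inequalities as $\alpha_t(x)+\beta_t(y)\le0$, for $t=1,\dots,k$, and let $U_t(y)$ be the sets given by locality. We shall assign at most one principal pair of nodes to each inequality. We then construct a point that violates just one row, whose link is not principal, and show that it satisfies all $k$ inequalities.

First keep only those members of $X'$ with the most frequent placement of $W$. Now $X'$ has density at least $p^{-11\ell}$, and $W$ occupies a fixed set $T$ of $|W|$ distinct points.

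*Step 1. Thresholds.* For each $t$ and each subset $S$ of a selection, define a set $H_t(S)$ and a threshold $\theta_t(S)$ as follows. Start with $H=\emptyset$. For $i=1,\dots,r$, choose $y^i$ with the largest $\beta_t$ among the members of $Y'$ that contain $S$ and miss $H$, and add $U_t(y^i)\setminus S$ to $H$.

If some round has no candidate, stop and put $\theta_t(S)=-\infty$. Otherwise put $\theta_t(S)=\beta_t(y^r)$, the least of the chosen values. Let $H_t(S)$ be the final $H$. It has at most $\kappa$ nodes, none of them in $S$, and

$$y\in Y',\quad S\subseteq y,\quad y\cap H_t(S)=\emptyset\quad\Longrightarrow\quad\beta_t(y)\le\theta_t(S).\tag{6}$$

Indeed, such a $y$ was a candidate in every round.

Call $x\in X'$ *exceptional* for $(t,S)$ if $\alpha_t(x)+\theta_t(S)>0$ although $S$ does not collide under $x$. In that case every $(x,y^i)$ violates inequality $t$. Hence, for every $i$, some node of $U_t(y^i)\setminus S$ shares its point with another node of $U_t(y^i)$.

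The sets $U_t(y^i)\setminus S$ are disjoint. For a uniform $x\in X$, conditioned on its placement of $S$, these $r$ events are therefore independent. Each has probability at most $\ell^2/p\le\frac12$. So the placements exceptional for $(t,S)$ have density at most $2^{-r}\le p^{-13\ell}$.

Let $E_t$ be the set of pairs $\{u,v\}$ with $u\in H_t(W)$ and $v\in H_t(W\cup\{u\})$. Then $|E_t|\le\kappa^2$. For inequality $t$ we use only the sets
$$S=W,\qquad S=W\cup\{u\}\ \ (u\in H_t(W)),\qquad S=W\cup f\ \ (f\in E_t).$$
This gives at most $m(1+\kappa+\kappa^2)\le p^{17}$ pairs $(t,S)$. Delete from $X'$ every placement exceptional for one of them. The density deleted is at most $p^{-12\ell}$. For the remaining $x$ and these $(t,S)$,

$$\alpha_t(x)+\theta_t(S)>0\quad\Longrightarrow\quad S\text{ collides under }x.\tag{7}$$

Let $Y''$ consist of the members of $Y'$ that contain no triple $f\cup\{w\}$ with $f\in E_t$ and $w\in H_t(W\cup f)$, for any $t$. Since $Y'$ is spread, the fraction $\tau$ of it that is lost satisfies
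$$\tau\le m\kappa^3(\lambda/M)^3\le\kappa^3/p^2=o(\varepsilon).$$

*Step 2. Points that violate one row.* Let $\nu(e)$ be the number of members of $Y''$ containing $e$, divided by $|Y'|$. Call a link $e$ *ample* if

(i) neither of its blocks meets $W$,

(ii) $h(e)\notin T$, and

(iii) $\nu(e)\ge1/(2M^2)$.

At most $\ell NM^2+\ell\binom{p+1}2M^2=o(\varepsilon m)$ links fail (i) or (ii).

Consider the $M^2$ links between two blocks that miss $W$ and whose lines meet. Their values $\nu(e)$ sum to $1-\tau$, and each is at most $\lambda^2/M^2$. If a fraction $\varphi$ of them fail (iii), then $1-\tau\le\lambda^2-\varphi/2$. Thus $\varphi\le0.205\,\varepsilon+2\tau$. Altogether, at most $\varepsilon m/4$ links are not ample.

Fix an ample link $e$. Delete the lines of $W\cup e$ and the points of $T\cup\{h(e)\}$, and match the rest by Remark 2. Let $R$ be the set of nodes in the remaining blocks that $x$ puts at the partner of their line. For uniform $x\in X$, these nodes enter $R$ independently with probability $1/p$.

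The family $\{y\setminus(W\cup e):e\subseteq y\in Y''\}$ satisfies the hypothesis of Remark 3. Indeed, by (iii) a set $S$ lies in at most a fraction $2M^2(\lambda/M)^{|S|+2}\le3(2/M)^{|S|}$ of its members.

For each ample $e$, delete from $X'$ the placements for which $R$ contains no member of this family. The total density deleted is at most $m\exp(-p^3/14)\le p^{-12\ell}$. What remains of $X'$ has density at least $p^{-12\ell}$, and each of its members $x$ has the following property.

(8) If an ample link $e$ collides under $x$, then some $y\in Y''$ contains $e$ as its only colliding pair.

*Step 3. Principal pairs.* Apply Remark 1 to the remaining $X'$ with $a=p$ and $\gamma=1+1/(5p^2)$. We obtain $X''\subseteq X'$ by fixing the placement of a set $J$ of $O(\ell p^2\log p)\le p^3$ nodes.

Let $x$ be uniform in $X''$. Any specified placement of three nodes outside $J$ has probability at most $2/p^3$. Any specified placement of two nodes outside $J$, at points of their lines, has probability at least
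$$1-(p^2-1)\frac{\gamma^2}{p^2}\ge\frac1{2p^2}.$$

Whenever $E_t$ contains a pair disjoint from $J$, let $f_t$ be such a pair with the largest value of $\theta_t(W\cup f_t)$. This is the *principal pair* of inequality $t$.

Call a link *free* if it is ample, misses $J$, and is not a principal pair. At most $|J|NM=o(\varepsilon m)$ links meet $J$, and at most $k\le(1-\varepsilon)m$ are principal. So at least $\varepsilon m/2$ links are free. The expected number of free links that collide is therefore at least

$$\varepsilon m/(4p^2).\tag{9}$$

Call a colliding free link $e$ *blocked* if $W\cup f_t$ also collides for some $t$ with $e\in E_t$.

Fix $t$ and a free link $e\in E_t$. The pair $f_t$ exists and differs from $e$. Suppose that both $e$ and $W\cup f_t$ collide. Either $f_t$ itself collides, so that a node of $f_t\setminus e$ is at $h(f_t)$, or a node of $f_t$ is at a point of $T$. In the second case that node is also outside $e$, by (ii). In both cases one of at most two nodes outside $e\cup J$ is at one of at most $\ell+1$ specified points, while both nodes of $e$ are at $h(e)$. This has probability at most $4(\ell+1)/p^3$.

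The expected number of blocked links is thus at most $4m\kappa^2(\ell+1)/p^3$. By (5), this is smaller than (9). Hence some $x\in X''$ has a colliding free link $e$ that is not blocked. Take the selection $y$ supplied by (8).

*Step 4. The point $(x,y)$ satisfies every inequality.* Suppose that $\alpha_t(x)+\beta_t(y)>0$. By (6) and (7), if $S\subseteq y$ is one of the sets used for $t$ and does not collide, then $y$ meets $H_t(S)$.

The only colliding pair in $y$ is $e$, and $e$ misses $W$. So $y$ contains some $u\in H_t(W)$, and then some $v\in H_t(W\cup\{u\})$. Put $f=\{u,v\}\in E_t$.

Since $y\in Y''$, it misses $H_t(W\cup f)$. By (6), $\alpha_t(x)+\theta_t(W\cup f)>0$. By (7), $W\cup f$ collides, which forces $f=e$.

Now $e$ belongs to $E_t$ and misses $J$. The choice of $f_t$ gives $\alpha_t(x)+\theta_t(W\cup f_t)>0$, so $W\cup f_t$ collides by (7). Thus $e$ is blocked, a contradiction. ∎

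**Proof of Proposition 1.** Suppose that a refutation has size less than $\lambda^\ell/4$. Start with $Y^*=Y$, and let $X^*$ be $X$ without the placements that occur in rejected points. Each rejected point removes density at most $1/|X|\le\lambda^{-\ell}$.

We treat the cuts in order. Each will be made local on $X^*\times Y^*$ by deleting density at most $\lambda^{-\ell}$ from each factor. Let $\alpha(x)+\beta(y)\le0$ be the next cut. Its premises are already local.

Consider the sets $W$ of at most $\ell$ nodes about which some subset of $Y^*$ is spread. For each of them, choose such a subset $Y_W$ to maximize
$$b_W=\min_{y\in Y_W}\beta(y).$$
Call $y\in Y^*$ *anchored* if it contains one of these sets $W$ with $b_W\ge\beta(y)$.

The selections that are not anchored have density less than $\lambda^{-\ell}$. Otherwise Remark 1 would find among them a subset spread about some $W$ with $|W|\le\ell$. The member of that subset with the least $\beta$ would be anchored.

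Next put
$$X_W=\{x\in X^*:\ \alpha(x)+b_W>0\text{ and }W\text{ does not collide under }x\}.$$
Every point of $X_W\times Y_W$ violates the cut and lies outside $Z$, so it violates a premise. By Proposition 2, $X_W$ has density less than $p^{-10\ell}$. There are at most $(NM+1)^\ell\le p^{9\ell}$ sets $W$. The union of the $X_W$ therefore has density at most $p^{-\ell}\le\lambda^{-\ell}$.

Delete this union and the selections that are not anchored. The cut is now local: for $U(y)$, take a set $W$ that anchors $y$.

At the end, $X^*$ and $Y^*$ have density greater than $3/4$. The last cut is local and fails everywhere. So for any $y\in Y^*$, the set $U(y)$ collides under every member of $X^*$. But it collides under at most a fraction $\ell^2/p$ of all placements, a contradiction.

The size is therefore at least $\lambda^\ell/4\ge\frac14\exp(\varepsilon\ell/21)\ge\frac14\exp(\varepsilon n^{1/64})$. ∎

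## 5. Applying the Bound to Glover's Method and to Other Procedures

Introduce a 0-1 variable $x_0$, replace the right side of each row (4) by $3+x_0$, and minimize $x_0$. This integer program has optimal value 1.

**Proposition 3.** Let $p$ be sufficiently large and $0<\varepsilon\le\frac12$. Apply to this program a cutting method in which each subproblem consists of

(i) the group problem at any basis of the current linear program,

(ii) the 0-1 bounds and the constraints (3), and

(iii) at most $(1-2\varepsilon)m$ further rows or earlier cuts.

Let each cut be any linear inequality valid for the solutions of its subproblem, apart from individually rejected points. Then the linear program has value 0 as long as the number of cuts plus the number of rejected points is less than $\frac14\exp(\varepsilon n^{1/64})-1$.

*Proof.* We may assume $\varepsilon\ge n^{-1/64}$, and then $n+1\le\varepsilon m$. The group problem contributes at most $n+1$ premises, so the fan-in is at most $(1-\varepsilon)m$. Setting $x_0=0$ gives a derivation from (3)–(4).

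If the linear program has positive value, its constraints have no real solution with $x_0=0$. By Helly's theorem, some $n+1$ of them are already inconsistent. One more cut then completes a refutation, and Proposition 1 applies. ∎

This covers the three kinds of cut in [6, Section 9]. These come from the exact minimum of a linear form, from a lower bound obtained by stopping early, and from raising the bound after all optimal solutions of a subproblem have been rejected.

Branching on single variables does not avoid Proposition 1, provided the nodes of the tree are counted. At a node, let the linear function $d$ count the variables that disagree with the node's fixings. Add a large multiple of $d$ to the right side of each "$\le$" cut made there. The new cut follows on all of $\Omega\setminus Z$ from the similarly modified premises. A refuted leaf yields $d\ge1$, and these inequalities for two children yield the one for their parent. For fan-in at least 2, this gives a refutation with at most one extra cut per node.

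Admitting separable cuts has a further consequence. Let $F$ be the monotone Boolean function of $m$ inputs that accepts a set of links when it includes all links inside some selection.

**Proposition 4.** Let $p$ be sufficiently large and $0<\varepsilon<1$. A circuit for $F$ whose gates are arbitrary nondecreasing real functions of at most $(1-\varepsilon)m$ arguments has at least $\frac14\exp(\varepsilon n^{1/64})$ gates.

*Proof.* For each input or gate, let $\beta(y)$ be its value on the set of links inside $y$. Let $-\alpha(x)$ be its value on the set of links that do not collide under $x$.

At an input, $\alpha(x)+\beta(y)\le0$ is equivalent to the corresponding row. At a gate, it follows by monotonicity from the inequalities of the arguments. At the output, $\beta=1$ and $\alpha=0$. The circuit thus gives a refutation, and Proposition 1 applies. ∎

## 6. A Variation With a Larger Exponent

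The exponent can be made almost linear in $n$ if we give up explicit rows of four terms. In this section $\Omega=\{0,1\}^n$, and derivations have no rejected points.

**Proposition 5.** There are constants $c,C>0$ with the following property. For all large $n$ and each $0<\varepsilon<1$, there is a system of $m$ linear rows, with $n^2<m\le n^C$, and an inequality valid for its 0-1 solutions, such that every derivation of that inequality with fan-in at most $(1-\varepsilon)m$ has at least $\exp(c\varepsilon n/\log n)$ cuts.

For fixed $\varepsilon$, the exponent is best possible up to the logarithm. Indeed, $O(2^n)$ cuts of fan-in 2 always suffice: perturb the linear form to break ties, and remove the violating points in order of its value.

We start from a bound for smaller fan-in. It adapts the results on random clauses in [4, 9], using a tree argument like that of [16]; see also [2].

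**Remark 4.** For large $n$, some infeasible system of $n^{O(1)}$ rows needs $2^{\Omega(n)}$ cuts in every refutation with fan-in $n^2$.

*Proof.* Split the variables into nearly equal halves $x$ and $y$. Put $w=\lceil12\log_2n\rceil$ and $s=\lfloor n/(1000w)\rfloor$. Take $n4^w$ independent random clauses, each with $w$ distinct variables from each half and random signs. The system is feasible with probability at most $(2/e)^n$.

For $s$ given clauses, expose their $ws$ variables in one half successively. Each repeats an earlier variable with probability at most $0.003$. There are at most $8^{ws}$ sets of $s$ clauses. So the probability that some such set uses fewer than $ws/2$ variables in one of the halves is at most
$$2\cdot8^{ws}\,2^{ws}\,(0.003)^{ws/2}=o(1).$$
Fix an infeasible system for which this does not happen.

An inequality $\alpha(x)+\beta(y)\le0$ has *$x$-width at most $b$* on $X^*\times Y^*$ if each $x\in X^*$ has a list of at most $b$ clauses, one of which fails at each violating point $(x,y)$ with $y\in Y^*$. Define $y$-width symmetrically.

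We claim that if the $x$-width is at most $n^3$, then deleting density at most $2^{-ws/4}$ from $Y^*$ makes the $y$-width at most $s$. By symmetry, the same then holds with the halves exchanged.

For a set $S$ of clauses, let $x_S$ maximize $\alpha$ among the members of $X^*$ that satisfy the $x$-half of every clause in $S$. Let $K(S)$ consist of the clauses in the list of $x_S$ whose $x$-halves it falsifies. Put $K(S)=\emptyset$ if there is no such member. In either case $K(S)$ is disjoint from $S$.

Grow a tree of depth $s$ from $\emptyset$, extending each $S$ by one clause of $K(S)$ in every possible way. Delete each $y$ that falsifies all the $y$-halves of some set at depth $s$. The density deleted is at most $n^{3s}2^{-ws/2}\le2^{-ws/4}$.

For a remaining $y$, descend the tree as far as possible through clauses whose $y$-halves it falsifies. This stops at a set $S$ with $|S|<s$. Suppose that $(x,y)$ violates the inequality but no clause of $S$. Then $x_S$ exists and $\alpha(x_S)\ge\alpha(x)$. So $(x_S,y)$ violates the inequality, and hence a clause of $K(S)$. The descent could then have continued. Thus $S$ is a list for $y$, which proves the claim.

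Now treat the cuts in order, starting from the whole cube. If the premises of a cut have $x$-width at most $s$, the cut has $x$-width at most $n^2s\le n^3$. Two applications of the claim reduce its $x$-width to $s$.

With fewer than $2^{ws/4-1}$ cuts, more than half of each factor survives. For a surviving $x$, the list of the last cut must cover all of $Y^*$. But it covers density at most $s2^{-w}<\frac12$, a contradiction. ∎

**Proof of Proposition 5.** Let $m_0$ be the number of rows in Remark 4, and put $m_{i+1}=\lfloor(1-\varepsilon)m_i\rfloor$. The first index $I$ with $m_I\le n^2$ satisfies $I=O(\varepsilon^{-1}\log n)$. Put $\Sigma=\exp(c\varepsilon n/\log n)$.

Suppose that for every $i<I$, each inequality implied by a system of $m_i$ rows has a derivation with fan-in $m_{i+1}$ and fewer than $\Sigma$ cuts. The same then holds for smaller systems, by padding with trivial rows.

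The system of Remark 4 has a refutation with one cut and fan-in $m_0$. For $i=0,\dots,I-1$ in turn, replace each cut by a derivation from its premises with fan-in $m_{i+1}$. The result has fan-in at most $n^2$ and at most $\Sigma^I=\exp(O(cn))$ cuts. For small $c$ this contradicts Remark 4. ∎

## 7. Omitting a Fraction of Order 1/n

A *clause* is a row that excludes one assignment to some set of variables. The rows (4) are clauses. For such systems, $\varepsilon$ cannot be taken arbitrarily small.

**Proposition 6.** Let $0<\varepsilon\le\frac12$ and $m\ge4$. Every system of $m$ clauses with no solution in $\Omega\subseteq\{0,1\}^n$ has a refutation with fan-in at most $(1-\varepsilon)m$, no rejected points, and at most $2(n+1)^{\lceil4\varepsilon n\rceil}$ cuts.

*Proof.* Build a branching tree. Stop at a node if its fixings falsify a clause or satisfy at least $\varepsilon m$ clauses. At any other node, more than $m/2$ clauses are undecided. Some unfixed literal therefore occurs in at least $m/(4n)$ of them, and we branch on it.

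Each path has at most $n$ branchings, and makes the chosen literal true at most $\lceil4\varepsilon n\rceil$ times. So there are at most $(n+1)^{\lceil4\varepsilon n\rceil}$ leaves.

For each node, derive the clause that excludes its fixings. At a leaf, this follows from one falsified clause or from the at most $(1-\varepsilon)m$ clauses not yet satisfied. At any other node, it follows from the clauses of the two children. At the root it is $0\ge1$. ∎

## 8. Concluding Remarks

Glover's aim was to make the group problem decisive for more integer programs by letting it carry more of their constraints. Proposition 3 limits what this can guarantee in a cutting method. Even an exact solver that carries a fraction $1-o(1)$ of the rows, chosen afresh each time, may have to be called $\exp(n^{\Omega(1)})$ times.

For systems of clauses and $\varepsilon\le\frac12$, Propositions 1 and 6 place the logarithm of the worst-case number of cuts between $\varepsilon n^{1/64}-O(1)$ and $O((1+\varepsilon n)\log n)$. The fraction of the rows that can always be omitted at polynomial cost thus lies between two inverse powers of $n$. We have not optimized the exponent $1/64$, and we do not know whether clauses attain the almost linear exponent of Proposition 5.

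The lower bounds concern cuts in the original variables and their slacks. They do not address reformulations that introduce other variables, or branching on general linear forms.
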